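# Superpolylogarithmic Lower Bounds for Online Steiner Leasing with Non-Uniform Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In Steiner leasing, the edges of an undirected graph on $n$ vertices are leased for one of $K$ durations so as to connect the demands of each day. If all edges share one price list up to scaling, Meyerson's randomized online algorithm is $O(\log K\log n)$-competitive. We show that no such guarantee is possible when each edge has its own time-independent price list.

Let $N$ bound both $n$ and the longest duration. For $3\le K\le\frac12\sqrt{\log N}$, every randomized online algorithm has worst-case competitive ratio $\Omega\big((\log N/K^2)^{cK}\big)$, where $c>0$ is an absolute constant. This holds with one root, at most one terminal per day and unlimited computation. We complement it with a polynomial-time randomized algorithm for Steiner Forest Leasing. Together, these results show that the optimal ratio against an oblivious adversary is $(\log N)^{\Theta(K)}$ for $3\le K\le(\log N)^{1/2-\delta}$ and fixed $\delta>0$. When $K$ is unrestricted, it is $2^{(\log N)^{1/2+o(1)}}$.

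**Keywords:** Leasing, Steiner Tree, Steiner Forest, Online Algorithms, Lower Bounds, Non-Uniform Costs

## Chapter 1. Introduction

The links of a network are seldom offered under the same contract. One provider charges mostly by the day, while another charges a large installation fee and little afterwards. The best route for a customer then depends on how the customer's requests are spread over time. We study how much harder this makes online network design.

Meyerson [18] introduced leasing through the Parking Permit problem. Its competitive ratio is exactly $K$ for deterministic algorithms and $\Theta(\log K)$ for randomized ones [8, 18]. For Steiner Forest Leasing with *uniform* costs, where the price lists of the edges are proportional, Meyerson obtained the ratio $O(\log K\log n)$. Bienkowski, Kraska and Schmidt [5] later gave a deterministic $O(K\log n)$-competitive algorithm for the uniform rooted problem.

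The framework of Anthony and Gupta [1] also allows *non-uniform* costs, and the thesis of Koutris [17] defines both Steiner leasing problems in this generality. Its online guarantee (Theorem 7.1.2, after Meyerson) covers only the uniform case. The thesis observes that the known lower bounds for online leasing are the *sum* of the ratios of Parking Permit and of the underlying problem, whereas the upper bounds are their *product*. It asks whether stronger lower bounds exist. For Steiner leasing, the sum is $\Omega(\log K+\log n)$ [15, 18].

Related problems suggest that non-uniform costs should do little harm. Facility Leasing has a product bound even with non-uniform costs [19]. Non-uniform Buy-at-Bulk has a polylogarithmic competitive ratio [6]. Two-stage stochastic Steiner Tree with non-uniform inflation has a polylogarithmic approximation, although it becomes as hard as Label Cover if costs may depend on the scenario [12]. In leasing, costs do not depend on the day.

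Nevertheless, we show that the ratio of non-uniform Steiner leasing is far above the product. With $N$ as in the abstract, we prove the following.

- Randomized online Steiner Tree Leasing has ratio $\Omega\big((\log N/K^2)^{cK}\big)$ for $3\le K\le\frac12\sqrt{\log N}$. At the top of this range, the bound is $2^{\Omega(\sqrt{\log N})}$ (Theorem 3.4.2).
- If leases may be superpolynomially long in $n$, three lease types force a ratio of $2^{\Omega(\sqrt{\log n})}$ (Theorem 3.4.2). Under the same allowance, $n-1$ types force $\sqrt n/(\log n)^{O(1)}$, by a reduction from [10] (Theorem 3.2.1).
- Steiner Forest Leasing has a polynomial-time randomized online algorithm with ratio $\min\{(\log N)^{O(K)},\,2^{O(\sqrt{\log N\log\log N})}\}$ (Theorem 4.2.4).

We know of no earlier superpolylogarithmic lower bound on the randomized ratio of these problems, and of no comparable online algorithm for non-uniform costs.

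The work closest to our main lower bound is that of Hoppenworth, Long, Mahabadi and Tarnawski [14] on online Directed Steiner Network. They introduce weighted online Min-Rep and prove it hard using a hidden low-degree polynomial and a Johnson-type bound. The game of Section 3.3 is a version of theirs, and we claim no novelty for it. They ask about extensions to undirected and to single-source problems. Our contribution on this side is to show that the timing of requests can take the place of edge directions, in a graph with a single root.

Chapter 2 fixes the model, Chapter 3 proves the lower bounds and Chapter 4 gives the algorithm. We leave open the constant in the exponent $\Theta(K)$, a factor $\sqrt{\log\log N}$ in the exponent for unrestricted $K$, and a comparable deterministic algorithm. Our lower bounds say nothing about uniform costs.

## Chapter 2. The Framework

This chapter defines the problems and reduces them to a nested form that the algorithm will use. Logarithms are to base 2.

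### 2.1 Definition

A *network* consists of a connected simple undirected graph $G=(V,E)$ with $n$ vertices, integer lease lengths $1\le l(1)<\dots<l(K)$, and costs $c_e(k)\ge0$. Paying $c_e(k)$ on day $t$ makes edge $e$ available on days $t,\dots,t+l(k)-1$. The network has *size at most* $N$ if $n\le N$ and $l(K)\le N$. We assume $N\ge4$.

In Steiner Forest Leasing, each day brings a set of vertex pairs, and each pair must be connected by edges available on that day. In Steiner Tree Leasing, every pair consists of a terminal and a fixed root $r$.

An online algorithm knows the network but not the future demands. It is $\alpha$-competitive if its expected cost is at most $\alpha\cdot\mathrm{OPT}$ on every demand sequence fixed in advance.

### 2.2 The Layered Structure

**Definition 2.2.1 (Layered Problem).** An instance with $d$ levels has a multigraph with at most $N$ vertices and $N^3$ edges, and nonnegative edge weights $w_1,\dots,w_d$. At most $N^3$ vertex pairs, called *requests*, arrive one at a time. They are partitioned into consecutive level-1 groups, these into consecutive level-2 groups, and so on up to a single level-$d$ group. When request $j$ arrives, we learn its groups and must choose a path $P_j$ joining its endpoints. The cost is

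$$\sum_{k=1}^d\ \sum_{\text{level-}k\text{ groups }I}w_k\Big(\bigcup_{j\in I}P_j\Big).$$

The next lemma is Meyerson's interval model [18] with an arbitrary base.

**Lemma 2.2.2 (Rounding).** *Let $\beta\ge2$ be an integer. Suppose the layered problem with at most $\min\{K,1+\log_\beta N\}$ levels has an $\alpha$-competitive algorithm. Then Steiner Forest Leasing on networks of size at most $N$ has a $(\beta+1)\alpha$-competitive algorithm.*

*Proof.* Round each $l(k)$ down to a power $l'(k)$ of $\beta$. Each distinct rounded length defines a level, whose groups are the requests in consecutive blocks of that many days. Each top-level block is a separate instance with at most $Nn^2\le N^3$ requests.

Replace each edge $e$ by $K$ parallel copies. Copy $k$ has weight $c_e(k)$ at the level of $l'(k)$ and weight zero at the other levels. When it is first used in a block of its level, lease $e$ with type $k$. This is feasible and costs at most the layered cost.

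Conversely, a lease of type $k$ meets at most $\beta+1$ blocks of length $l'(k)$. Hence the layered optima sum to at most $(\beta+1)\mathrm{OPT}$. □

## Chapter 3. Online Steiner Tree Leasing

In this chapter we prove the lower bounds. We first show that, by choosing the days on which a terminal appears, the adversary controls which edges the terminal can afford. We then use this to simulate two other online problems.

### 3.1 Demand Patterns

Fix integers $d,M\ge2$ and $h,R\ge1$. Set $K=d+1$ and

$$l(k)=M^{2h(k-1)}\quad(1\le k\le d),\qquad l(K)=R\,M^{2hd}.$$

All demands arrive in the first $l(K)$ days. We divide these days into $R$ *windows* of $M^{2hd}$ days. For each $k$, we also divide them into consecutive *$k$-blocks* of $l(k)$ days.

An edge $e$ has *kind* $k$ and *price* $f>0$ if

$$c_e(j)=f\cdot\Big(1+\frac{l(j)}{l(k)}\Big)\qquad(1\le j\le K).$$

This is a fixed fee plus a daily rate. Longer leases cost strictly more in total and strictly less per day, as assumed in [17].

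For $a\in\{0,\dots,h\}^d$, put $\nu_k(a)=M^{h(d-k)+a_k}$. The *pattern* $\Pi(a)$ is the following set of days in a window. Select the first $\nu_d(a)$ of its $d$-blocks. Then, for $k=d-1,\dots,1$, select in each selected $(k+1)$-block the first

$$\nu_k(a)/\nu_{k+1}(a)=M^{h+a_k-a_{k+1}}$$

of its $k$-blocks. This number is an integer between $1$ and $M^{2h}$. The selected 1-blocks are the days of $\Pi(a)$. Thus $\Pi(a)$ meets exactly $\nu_k(a)$ of the $k$-blocks, and each of them holds a $1/\nu_k(a)$ fraction of its days.

Each window that we use will carry one pattern. An edge of kind $k\le d$ is *expensive* for $a$ if its price is at least $2/\nu_k(a)$. A window carrying $\Pi(a)$ is *wasteful* in a solution if, on every day of $\Pi(a)$, some edge that is expensive for $a$ is under lease.

**Lemma 3.1.1 (Patterns).**

1. *An edge of kind $K$ and price $f$ can be leased for all the windows at cost $2f$, and each of its leases costs at least $f$.*
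2. *An edge of kind $k\le d$ and price $f$ can be leased throughout $\Pi(a)$ at cost $2f\nu_k(a)$.*
3. *A solution with $z$ wasteful windows pays at least $z$ for edges of kinds $1,\dots,d$.*

*Proof.* The first two claims follow from the definitions.

For the third, let $e$ have kind $k\le d$ and price $f$. A lease of length $l$ meets at most $l/l(k)+2$ of the $k$-blocks and costs $f(1+l/l(k))$. We may therefore assign the value $f/2$ to every pair $(e,I)$ such that $e$ is under lease on some day of the $k$-block $I$. The total value does not exceed the amount paid.

Consider a wasteful window carrying $\Pi(a)$. Every day of $\Pi(a)$ lies in the block of a pair $(e,I)$ with $e$ expensive for $a$. If $e$ has kind $k$, this pair has value at least $1/\nu_k(a)$, which is the fraction of $\Pi(a)$ lying in $I$. So the values of these pairs sum to at least 1. Different windows contain different blocks, and the claim follows. □

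### 3.2 A Reduction from Set Cover

Our first application uses a theorem of Doron-Arad and Naor [10]. For infinitely many $m$, every randomized algorithm for unweighted online Set Cover with $m$ sets, and an unrestricted number of elements, has competitive ratio at least $\sqrt m/(\log m)^{O(1)}$.

**Theorem 3.2.1.** *For infinitely many $n$, there is a network with $n$ vertices, $K=n-1$ and $l(K)=2^{O(n^2)}$ on which every randomized online algorithm for Steiner Tree Leasing has ratio at least $\sqrt n/(\log n)^{O(1)}$. Only one vertex is ever requested.*

*Proof.* Take $d=m$, $h=1$ and $M=R=2^m$. The graph consists of the paths $s,v_i,r$ for $i=1,\dots,m$. The edge $sv_i$ has kind $i$ and price $2/M^{d-i+1}$. The edge $v_ir$ has kind $K$ and price 1.

Represent an element by the vector $a\in\{0,1\}^m$ with $a_i=0$ exactly when set $i$ contains it. Repeated vectors can be ignored, so at most $R$ elements arrive. For the $j$-th element, request $s$ on the days of $\Pi(a)$ in window $j$.

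If $a_i=1$, the edge $sv_i$ is expensive for $a$. If $a_i=0$, it can be leased throughout the pattern at cost $4/M$. Hence a cover by $z\ge1$ sets gives a leasing solution of cost at most $2z+4\le6z$.

Now simulate a leasing algorithm, and buy set $i$ when $v_ir$ is first leased. If an element is still uncovered at the end of its window, buy any set containing it. In that case every path used in the window began with an expensive edge, so the window is wasteful. By Lemma 3.1.1, the number of sets bought is at most the leasing cost. Thus ratio $\alpha$ for leasing gives ratio $6\alpha$ for Set Cover. □

This construction uses exponentially long leases. To obtain a strong bound in terms of $N$, we need a harder starting problem.

### 3.3 A Labeling Game

The following game is a version of the weighted online Min-Rep construction of [14]. We give a full proof because we need penalties and an explicit degree bound.

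Let $m\ge1$ and $q=2^m$. Choose a prime $p$ with $256mq^3<p\le512mq^3$, and put $B=p-1$ and $S=p^m-1$. List $\{0,1\}^m\subseteq\mathbb F_p^m$ as $z_1,\dots,z_q$. The $S/B$ lines through $z_i$ partition the remaining points into sets of size $B$.

A *claim* is a triple $u=(i,\ell,y)$, where $\ell$ is a line through $z_i$ and $y\in\mathbb F_p$. A player can buy two sorts of labels, and keeps them forever.

- A *point label* $(x,b)\in\mathbb F_p^m\times\mathbb F_p$ costs 1.
- A *claim label* $(u,g)$ costs $B/q$. Here $u=(i,\ell,y)$, and $g$ is a polynomial on $\ell$ of degree at most $m$ with $g(z_i)=y$.

A *test* is a pair $(u,x)$ with $u=(i,\ell,y)$ and $x\in\ell\setminus\{z_i\}$. When a test arrives, the player may buy labels. The test is *passed* if the player then owns $(u,g)$ and $(x,g(x))$ for some $g$. Otherwise the player pays a penalty of 1.

The adversary draws $y_1,\dots,y_q\in\mathbb F_p$ independently and uniformly. In round $i$ it presents, in a fixed order, all $S$ tests whose claim has the form $(i,\ell,y_i)$.

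**Lemma 3.3.1.** *For every outcome, some set of labels of cost at most $3S$ passes all the presented tests. Every online player pays at least $qS/3$ in expectation.*

*Proof.* Let $\Phi$ be the multilinear polynomial with $\Phi(z_i)=y_i$ for all $i$. Its degree is at most $m$. Buy $(x,\Phi(x))$ for each point, and the restriction of $\Phi$ for each presented claim. The cost is $p^m+q(S/B)(B/q)\le3S$.

For the lower bound, we may fix the player's coins. Let $\mathcal E_i$ be the event that the player owns at most $qS$ point labels before round $i$. Condition on values $y_1,\dots,y_{i-1}$ for which $\mathcal E_i$ holds, and call these labels *old*.

A line through $z_i$ is *light* if its $B$ other points carry at most $8qB$ old labels. At least $7/8$ of the lines are light. A polynomial $g$ of degree at most $m$ on a light line is *popular* if $(x,g(x))$ is old for at least $B/(4q)$ of these points.

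A light line has fewer than $64q^2$ popular polynomials. Indeed, distinct polynomials agree on at most $m$ points, so $64q^2$ popular ones would account for at least

$$64q^2\cdot\frac B{4q}-\binom{64q^2}{2}m\;>\;16qB-2048mq^4\;\ge\;8qB$$

old labels.

Call a light line *fresh* if none of its popular polynomials takes the value $y_i$ at $z_i$. A light line is fresh with probability at least $1-64q^2/p\ge7/8$.

To a fresh line $\ell$ we charge three things: all labels ever bought for the claim $(i,\ell,y_i)$, the point labels bought on $\ell\setminus\{z_i\}$ during round $i$, and the penalties of its $B$ tests. No payment is charged twice, within a round or across rounds.

If the claim receives at least $q$ labels, the charge is at least $B$. Otherwise, since none of its labels is popular, at most $B/4$ of its tests are passed with an old point label. Each remaining test needs a new point label or a penalty, so the charge is at least $3B/4$.

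The conditional expected charge in round $i$ is therefore at least $(7/8)^2(3/4)S\ge S/2$. Let $\theta=\Pr[\mathcal E_q]$. Since $\mathcal E_q$ implies every $\mathcal E_i$, the expected cost is at least $\theta qS/2$. It is also at least $(1-\theta)qS$. The larger of the two is at least $qS/3$. □

### 3.4 The Main Lower Bound

We now embed the game in a network. Representing labels by edges is standard in directed network design [9]. In an undirected graph, however, a path could wander through the connections meant for other tests. The patterns make such paths too costly.

**Proposition 3.4.1.** *Let $m,h\ge1$ and $d\ge2$ be integers with*

$$(h+1)^{d-1}\ge512\,d\,m\,2^{4m}.\tag{3.1}$$

*There is a network with $K=d+1$ lease types,*

$$\log n=O(m^2+\log d)\quad\text{and}\quad\log l(K)=O\big(m^2+hd(m+\log d)\big),$$

*on which every randomized online algorithm for Steiner Tree Leasing has ratio at least $2^m/30$, even with at most one terminal per day.*

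*Proof.* Use the game of Section 3.3, and the lease lengths of Section 3.1 with $M=qd$ and $R=qS$.

**Keys.** The vectors in $\{0,\dots,h\}^d$ have $hd+1$ possible coordinate sums. So at least $(h+1)^{d-1}/d$ of them have the same sum, and we call these vectors *keys*. If $a\ne a'$ are keys, then $a'_k<a_k$ for some $k$.

View all possible tests as the edges of a bipartite graph between claims and points. Its maximum degree is at most $qp\le512m2^{4m}$. By (3.1) and König's edge-colouring theorem, we can give each test a key so that tests sharing a claim or a point have different keys.

**The network.** Create a root $r$, a terminal $s_u$ for each claim $u$, and a vertex for each label. Join $s_u$ to each label $(u,g)$, and join each point label to $r$. These *label edges* have kind $K$, and the price of each is the cost of its label.

For every test $(u,x)$ and every label $(u,g)$, add a path of $d$ edges from $(u,g)$ to $(x,g(x))$, with new inner vertices. We call this path a *lock* and give it the key $a$ of the test. Its $k$-th edge has kind $k$ and price $2/(M\nu_k(a))$.

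If $a'_k<a_k$, then $M\nu_k(a')\le\nu_k(a)$. Hence every lock whose key differs from $a$ contains an edge that is expensive for $a$.

There are $qp(S/B)$ claims, each with $p^m$ labels and $B$ tests. Thus $n=O(dqp^{2m+1})$. Since $\log p=O(m)$, both size bounds follow.

**The demands.** If the $j$-th test of the game is $(u,x)$ and has key $a$, request $s_u$ on the days of $\Pi(a)$ in window $j$.

**The optimum.** Lease the edges of the labels from Lemma 3.3.1 for the whole period, at cost at most $6S$. In each window, lease the lock joining the two labels that pass its test, at cost $4d/M=4/q$. Hence $\mathrm{OPT}\le6S+4R/q=10S$.

**The online cost.** We turn a leasing algorithm into a player. On receiving a test, the player simulates the corresponding window. It then buys every label that it does not yet own and whose edge has been leased.

Let the test be $(u,x)$, with key $a$. On each day of $\Pi(a)$, the leased edges contain a simple path from $s_u$ to $r$. This path traverses completely every lock that it enters.

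Suppose that on some day all its locks have key $a$. The path goes from $s_u$ to a label $(u,g)$, and then along the only lock of key $a$ at that vertex to $(x,g(x))$. Any other lock of key $a$ at $(x,g(x))$ belongs to the same test. It leads to a label $(u,g')$, from which the path could only return to $s_u$. So the path goes from $(x,g(x))$ directly to $r$, and the player passes the test.

Consequently, the window of a failed test is wasteful. By Lemma 3.1.1, the leases on locks pay for the player's penalties, and the leases on label edges pay for its labels. By Lemma 3.3.1, the expected leasing cost is at least $qS/3$. Some fixed demand sequence therefore gives ratio at least $q/30$. □

It remains to choose the parameters.

**Theorem 3.4.2.** *The following lower bounds hold for the randomized competitive ratio of non-uniform Steiner Tree Leasing, with at most one terminal per day.*

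1. *There is an absolute constant $c>0$ such that, whenever $3\le K\le\frac12\sqrt{\log N}$, some network of size at most $N$ with $K$ lease types forces ratio at least $c\,(\log N/K^2)^{cK}$.*
2. *For fixed $K\ge3$ and $N\to\infty$, some such network forces ratio at least $(\log N)^{(K-2)/4-o(1)}$.*
3. *For infinitely many $n$, some network with $n$ vertices and three lease types, of unrestricted lengths, forces ratio $2^{\Omega(\sqrt{\log n})}$.*

*Proof.* In each case we apply Proposition 3.4.1 with $d=K-1$.

(1) Put $X=\log N/K^2\ge4$, $h=\lfloor\sqrt X\rfloor$ and $m=\lfloor\varepsilon K\log X\rfloor$, where $\varepsilon\le1/108$ is a small absolute constant. We may assume that $m$ exceeds a large constant depending on $\varepsilon$, since otherwise the claim is trivial for small $c$. Then $m\ge9$ and $d\le(m+1)/(2\varepsilon)\le2^m$.

Using $d\le2^{d-1}$, $h+1\ge3$ and $d-1\ge K/3$, we get

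$$\frac{(h+1)^{d-1}}d\ge\Big(\frac{h+1}2\Big)^{d-1}\ge(h+1)^{(d-1)/3}\ge X^{K/18}\ge2^{6m}\ge512\,m\,2^{4m}.$$

So (3.1) holds. Both $\log n$ and $\log l(K)$ are

$$O(m^2+hdm)=O\big(\varepsilon K^2(\log^2X+\sqrt X\log X)\big)=O(\varepsilon\log N).$$

For small $\varepsilon$, the size is thus at most $N$. The ratio is at least $X^{\varepsilon K}/60$.

(2) Take $h=\lfloor\log N/(\log\log N)^2\rfloor$ and the largest $m$ satisfying (3.1). Then $2^m=(\log N)^{(K-2)/4-o(1)}$, while $\log n$ and $\log l(K)$ are $o(\log N)$.

(3) Take $h=1024m2^{4m}$ and let $m$ grow. Then $\log n=O(m^2)$. □

## Chapter 4. Online Steiner Forest Leasing

The lower bound gains a power of $\log N$ with each lease type. In this chapter we show that one lease type never costs more than a fixed power of $\log N$. We work with the layered problem and remove one level at a time.

### 4.1 A Randomized Algorithm

With one level, the layered problem is online Steiner Forest. There we use the deterministic polynomial-time algorithm of Berman and Coulston [3], whose ratio is logarithmic in the number of requests.

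With more levels, we sample the level-1 groups at several rates. Sampling demands to decide on long-term purchases is familiar from stochastic and buy-at-bulk network design [7, 13].

**Algorithm.** Suppose that $d\ge2$, and let $L=\lceil6\log N\rceil$.

- Start independent copies $A_0,\dots,A_L$ of the algorithm for $d-1$ levels. Copy $A_i$ uses the groups of levels $2,\dots,d$ and the weights $(w_2+2^iw_1,w_3,\dots,w_d)$.
- When a level-1 group begins, give it an independent *rank* with $\Pr[\text{rank}\ge i]=2^{-i}$ for all $i\ge0$.
- When request $j$ arrives, pass it to every $A_i$ for which its group has rank at least $i$.
- Let $H_j$ be the union of the paths that the copies have chosen so far for requests of the current level-2 group. Choose $P_j$ to be a shortest path for request $j$ in $H_j$ under $w_1$, where edges of our earlier paths in the same level-1 group count as free.

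Such a path exists because $A_0$ receives every request.

### 4.2 Analysis

Our paths use only edges that the copies have paid for at levels $2,\dots,d$. The task is to bound the cost at level 1.

Fix a level-2 group and number its requests $1,\dots,R$, where $R\le N^3$. Let $F_{i,j}$ be the union of the paths chosen by $A_i$ for requests among $1,\dots,j$, and let $F_i=F_{i,R}$. Define

$$u(e)=\sum_{i:\,e\in F_i}2^i,\qquad U=\sum_eu(e)w_1(e)=\sum_i2^iw_1(F_i).$$

Let $x_j$ be the level-1 cost added by $P_j$. Then $x_j\le w_1(F_0)\le U$. All distances below are measured by $w_1$.

A *chain* $C$ is a sequence $C_1\subseteq\dots\subseteq C_R$ of vertex sets. It *splits* request $j$ if $C_j$ contains exactly one endpoint of that request. For a vertex set $Y$, let $\delta(Y)$ denote the edges with exactly one endpoint in $Y$. Put

$$b_i(C)=\Big|\bigcup_j\big(F_{i,j}\cap\delta(C_j)\big)\Big|,\qquad\partial C=\bigcup_j\big(H_j\cap\delta(C_j)\big).$$

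Then $\sum_i2^ib_i(C)\le u(\partial C)$. Finally, let $\phi_i(C)$ be the number of level-1 groups of rank at least $i$ that contain a request split by $C$.

The first lemma is a union bound over cuts, in the spirit of Karger [16]. The paths of the copies supply short descriptions of the cuts.

**Lemma 4.2.1 (Sampling).** *Fix the coins of all the copies. With probability at least $1-N^{-3}$ over the ranks, every chain satisfies $\phi_0(C)\le O(\log^2N)\,u(\partial C)$.*

*Proof.* Fix $i\le L$, and condition on which level-1 groups of the whole instance have rank at least $i$. This determines the paths of $A_i$. Each of these groups has rank at least $i+1$ independently with probability $1/2$.

The *signature* of a chain lists the edges counted by $b_i(C)$. For each endpoint of a listed edge, it records the first index at which that vertex enters the chain, or $R+1$ if it never does. There are at most $(N^3(N^3+1)^2)^b\le N^{10b}$ signatures with $b$ edges.

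A request $j$ passed to $A_i$ is split exactly when the path chosen for it by $A_i$ has an odd number of edges in $\delta(C_j)$. All such edges are listed. Hence the signature determines the set of groups counted by $\phi_i(C)$, and this set is empty if $b=0$.

Let $\varepsilon=1/(L+2)$. Consider a signature with $b\ge1$ edges whose set has $z\ge1$ groups, and put $\tau=4b\ln N/\varepsilon$. By Hoeffding's inequality, the probability that at most $(1-\varepsilon)z/2-\tau$ of these groups have rank at least $i+1$ is at most

$$\exp\big(-2(\varepsilon z/2+\tau)^2/z\big)\le e^{-4\varepsilon\tau}=N^{-16b}.$$

Summing over all signatures and all $i$ gives a failure probability of at most $2(L+1)N^{-6}\le N^{-3}/2$. The probability that some rank exceeds $L$ is also at most $N^{-3}/2$.

Outside these events, every chain satisfies $\phi_{L+1}(C)=0$ and

$$\phi_i(C)\le\frac2{1-\varepsilon}\Big(\phi_{i+1}(C)+\frac{4\ln N}{\varepsilon}\,b_i(C)\Big)\qquad(0\le i\le L).$$

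Since $(1-\varepsilon)^{-(L+1)}\le e$, unrolling gives $\phi_0(C)\le8e(L+2)\ln N\sum_i2^ib_i(C)$. □

Next we cluster all the graphs $H_j$ at once. We use region growing [11] backwards in time and always detach the smaller side, as is done in decremental graph decompositions [4].

**Lemma 4.2.2 (Clustering).** *Suppose $U>0$, and let $D>0$. Using at most $n$ names in total, we can give every vertex a name at every index $j$, and associate a chain $C^a$ with every name $a$, so that:*

1. *If the name $a$ is in use at index $j$, then $C^a_j$ is the set of vertices with that name at $j$, and any two of them are within distance $D$ in $H_j$.*
2. $\sum_au(\partial C^a)\le O(\log^3N)\,U/D$.

*Proof.* Start with a single named part $V$, and process $j=R,R-1,\dots,1$. As long as some part $Y$ has two vertices at distance more than $D$ in $H_j$, divide it as follows.

The balls of radius $D/2$ around these two vertices are disjoint. So one of them, say the one around $v$, contains at most half of $Y$. For $0\le\rho\le D/2$, let $Y_\rho$ be the set of vertices of $Y$ within distance $\rho$ of $v$ in $H_j$. Let $\kappa(\rho)$ be the $u$-weight of the edges of $H_j$ between $Y_\rho$ and $Y\setminus Y_\rho$, and let

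$$\mu(\rho)=U/n+\int_0^\rho\kappa(t)\,dt.$$

An edge $e$ contributes to $\kappa$ on a set of radii of measure at most $w_1(e)$. Therefore

$$\mu(\rho)\le U/n+\sum_{e\text{ incident to }Y_\rho}u(e)w_1(e)\le U/n+U.\tag{4.1}$$

It follows that $\int_0^{D/2}\kappa/\mu=\ln\big(\mu(D/2)/\mu(0)\big)\le\ln(n+1)$. So some $\rho$ satisfies $\kappa(\rho)\le2\ln(n+1)\,\mu(\rho)/D$. Give $Y_\rho$ a new name, and *mark* the edges counted by $\kappa(\rho)$. The rest of $Y$ keeps its name.

There are at most $n-1$ divisions, and each vertex is renamed at most $\log n$ times. By the first inequality in (4.1), the marked edges have total $u$-weight at most

$$\frac{2\ln(n+1)}D\,(U+2U\log n).$$

Let $C^a_j$ be the part named $a$ after index $j$ has been processed, or $V$ if that name has not yet been created. These sets increase with $j$, and the first property holds.

If $e\in H_j\cap\delta(C^a_j)$, the endpoints of $e$ were separated at some index $j'\ge j$. Since $e\in H_{j'}$, it was marked. Moreover, $a$ is one of the at most $2(1+\log n)$ names that its endpoints ever have. This proves the second property. □

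We now combine the two lemmas with the girth argument of Awerbuch, Azar and Bartal [2].

**Lemma 4.2.3.** *If the conclusion of Lemma 4.2.1 holds, then $\sum_jx_j\le O(\log^7N)\,U$.*

*Proof.* We may assume $U>0$. Fix $\lambda>0$, let $\gamma=2\lceil\log n\rceil+2$, and apply Lemma 4.2.2 with $D=\lambda/\gamma$.

For each level-1 group, form a multigraph on the names. Each request $j$ of the group with $x_j>\lambda$ contributes an edge between the names that its endpoints have at index $j$.

This multigraph has no cycle of length at most $\gamma$, counting loops and parallel edges as cycles. Suppose it had one, and let $j$ be the last request on it. At each name $a$ of the cycle, two request endpoints meet. They had the name $a$ at indices $j',j''\le j$, so both lie in $C^a_{\max\{j',j''\}}$ and are within distance $D$ in $H_j$. The other requests of the cycle are already connected by free paths in $H_j$. Going around the cycle gives $x_j\le\gamma D=\lambda$, a contradiction.

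It follows that the multigraph has at most twice as many edges as non-isolated vertices. Otherwise, repeatedly deleting vertices of degree at most 2 would leave a nonempty subgraph of minimum degree at least 3. Breadth-first search in it would find a cycle of length at most $\gamma$.

If a name $a$ is not isolated, then $C^a$ splits a request of the group. Summing over the groups, we obtain

$$|\{j:x_j>\lambda\}|\le2\sum_a\phi_0(C^a)\le O(\log^5N)\,U/D=O(\log^6N)\,U/\lambda.$$

So the requests with $\lambda<x_j\le2\lambda$ pay $O(\log^6N)\,U$ in total. Sum this over $\lambda=U/2^s$ for $s=1,\dots,\lceil3\log N\rceil$. Each remaining request pays at most $U/N^3$, and there are at most $N^3$ of them. □

**Theorem 4.2.4.** *On networks of size at most $N$ with $K$ lease types, non-uniform Steiner Forest Leasing has a randomized online algorithm with competitive ratio*

$$\min\Big\{(\log N)^{O(K)},\ 2^{O(\sqrt{\log N\log\log N})}\Big\}$$

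*against an oblivious adversary. It runs in polynomial time per day.*

*Proof.* Let $\alpha_d$ be the ratio of the algorithm for $d$ levels. An optimal layered solution, restricted to the requests passed to $A_i$, is feasible for that copy. Each level-1 group is passed with probability $2^{-i}$, and its weight is multiplied by $2^i$. So the expected optimum of the copy is at most $\mathrm{OPT}$. The input of each copy is independent of its own coins, so the copies together pay at most $(L+1)\alpha_{d-1}\mathrm{OPT}$ in expectation.

The total cost of the copies is at least our cost at levels $2,\dots,d$ plus the sum of $U$ over all level-2 groups.

Now fix a level-2 group. If the conclusion of Lemma 4.2.1 fails, our level-1 cost in this group is at most $N^3w_1(F_0)$. The set $F_0$ is determined by the coins of $A_0$, so failure contributes at most $\mathbb E[w_1(F_0)]\le\mathbb E[U]$ to the expectation. Together with Lemma 4.2.3, this gives

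$$\alpha_d\le O(\log^7N)\,(L+1)\,\alpha_{d-1},\qquad\text{and hence}\qquad\alpha_d\le\big(O(\log N)\big)^{8d}.$$

Finally, apply Lemma 2.2.2. If $K\le\sqrt{\log N/\log\log N}$, take $\beta=2$. Otherwise take $\beta=\lceil2^{\sqrt{\log N\log\log N}}\rceil$. In both cases $d\le\min\{K,\,1+\sqrt{\log N/\log\log N}\}$, and $(\beta+1)\alpha_d$ obeys both stated bounds. The recursion has at most $(L+1)^d=N^{o(1)}$ copies, each doing polynomial work per request. □

Combining this theorem with the first part of Theorem 3.4.2 gives our final result. For its second statement, take $K=\lfloor\frac12\sqrt{\log N}\rfloor$ in the lower bound.

**Corollary 4.2.5.** *Fix $\delta>0$ and let $N$ be sufficiently large. Over networks of size at most $N$ with $3\le K\le(\log N)^{1/2-\delta}$ lease types, the optimal randomized competitive ratio of non-uniform Steiner Tree Leasing is $(\log N)^{\Theta(K)}$, with constants depending only on $\delta$. If $K$ is unrestricted, the ratio lies between $2^{\Omega(\sqrt{\log N})}$ and $2^{O(\sqrt{\log N\log\log N})}$. The same statements hold for Steiner Forest Leasing.*
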